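# The Price of Dropconnect for Linear Layers: When Duplicating Edges Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to protect a layer against *Dropconnect* is to replace its edges by parallel copies. If each of $n$ outputs reads $d$ inputs with weights of comparable size, this takes order $nd/\varepsilon$ edges to reach relative risk $\varepsilon$. We ask whether a differently wired linear network can do better, and show that the answer depends on the geometry of the layer.

For small enough $\varepsilon$, every layer can be implemented with $O(n\log^2 n/\varepsilon)$ edges, and every convolutional or locally connected layer with $O(n\log^2 d/\varepsilon)$ edges. In this regime depth three is optimal up to a factor of nine for every matrix, whereas depth two can lose a factor of almost $n$.

For layers that are locally tree-like and have $d=O(\log^2 n)$, we prove that duplication is optimal up to a constant, for every choice of weights and among linear networks of any width and depth. For randomly wired layers with $d\le n^{1/5}$, the optimal number of edges has order $n\min\{d,\log^2 n\}/\varepsilon$ as $\varepsilon\downarrow0$.

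## 1. Introduction

*Dropconnect* (Wan et al., 2013) is the variant of *Dropout* (Hinton et al., 2012) in which each edge of a neural network is kept with probability $p$ during a training step. Senen-Cerda and Sanders (2020) connected it to percolation on the network's *base graph*, and wrote the risk of a linear network as a sum over paths. Their convergence rate for arborescences of depth $L$ carries a factor $p^L$, and they argued that this factor disappears in wide networks, where many paths can stand in for one another.

This raises the question of how the additional paths should be laid out. Consider, for example, a single layer in which each of $n$ outputs reads $d$ inputs with weights $\pm1$. Replacing every edge by $m$ parallel edges divides the variance by $m$, so order $nd/\varepsilon$ edges give relative risk $\varepsilon$. We call this *duplication*.

We could instead let the outputs share intermediate sums, so that one well-protected edge serves many of them. However, sharing lengthens the paths and exposes them to more filters. In this paper we determine which effect wins for dense, for convolutional, and for randomly wired layers.

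### 1.1 Dropconnect and the number of edges

A *layer* is a nonzero matrix $A\in\mathbb R^{n\times n}$. Let $\mathbb E[XX^{\mathrm T}]=I$ and $Y=AX$. For a linear network $\Psi_W$, Dropconnect's risk function is

$$
\mathcal D(W)=\mathbb E\,\|Y-\Psi_{F\odot W}(X)\|^2 ,
$$

where the filters $F_e$ are independent Bernoulli$(p)$ variables, independent of $X$. Throughout, $0<p<1$ and $\lambda=(1-p)/p$.

Let $N_\varepsilon(A)$ be the least number of edges of a base graph that admits weights with $\mathcal D(W)\le\varepsilon\|A\|_{\mathrm F}^2$. Width, depth, degrees and weights are unrestricted.

### 1.2 Summary of results

Our first result assigns a price to every layer and settles how much depth is needed to attain it.

**Result 1** (Informal statement of Propositions 3 and 4). *The limit $\mathcal P(A)=\lim_{\varepsilon\downarrow0}\varepsilon N_\varepsilon(A)/\lambda$ exists. Networks of depth three attain this price within a factor of nine. For a random sign matrix, networks of depth two pay $\Omega(n^2/\log n)$.*

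Our second result shows that duplication can be far from optimal.

**Result 2** (Informal statement of Proposition 5 and Corollary 6). *Every layer has price $O(n\log^2n)$. Every locally connected layer with receptive fields of size $d$ has price $O(n\log^2d)$.*

One may now expect a price of $O(n\log^2d)$ whenever each output reads $d$ inputs. Our third and main result shows that this is false.

**Result 3** (Informal statement of Proposition 7 and Corollary 8). *If the wiring of a layer is locally tree-like and $d=O(\log^2n)$, then duplication is optimal up to a constant factor, whatever the weights.*

For weights $\pm1$, the prices compare as follows. Both $O(\cdot)$ bounds of Result 2 are attained by some layers of the respective class.

| Layer | Duplication | Best network |
|---|---|---|
| dense | $n^2$ | $O(n\log^2n)$ |
| locally connected | $\Theta(nd)$ | $O(n\log^2d)$ |
| randomly wired, $d\le n^{1/5}$ | $nd$ | $\Theta(n\min\{d,\log^2n\})$ |

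The networks behind Result 2 have at least exponentially many vertices (in $n$, respectively $d$), so they overtake duplication only at very high accuracy. The lower bound behind Result 3 holds for every number of edges.

### 1.3 Literature overview

The decomposition of the dropout risk into a fit and a variance goes back to Baldi and Sadowski (2013). For fully connected linear networks, Cavazza et al. (2018) and Mianjy and Arora (2019) related the variance of *Dropout* to the nuclear norm. Devlin and Sanders (2025) located the percolation thresholds of rectangular networks. These works do not optimize over the wiring.

Manita et al. (2022) used parallel copies of edges to prove universal approximation by dropout networks. Yao (2026) bounded the size of ReLU networks with filtered edges that approximate scalar Sobolev functions, with lower bounds coming from capacity, cut sets and the output layer. Reliable computation from unreliable parts originates with von Neumann (1956); see Yang et al. (2015) for binary linear maps. We know of no earlier comparison of duplication with the best possible wiring for a given real matrix.

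The closest method is that of Ailon (2014a,b). He bounds the change of a matrix entropy at each gate of a linear circuit by a product of forward and backward norms, and Lemma 9(a) below follows this pattern. For a matrix with unit rows and $d$ nonzero entries per row, that entropy is at most $n\log d$. Result 3 requires a potential of size $n\sqrt d$, which we construct.

Three further ideas are borrowed. The cutoff inequality (11) is of the kind introduced by Kalton and Peck (1979) for twisted Hilbert spaces. The splitting in Appendix E is inspired by the decomposition of a tree's adjacency operator into parts pointing towards and away from a root, as in Bożejko and Fendler (1991). The reduction to depth three is a form of adjoint error correction (Pierce and Giles, 2000).

### A word on notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the standard basis vectors, and $[n]=\{1,\dots,n\}$. For matrices, $\langle A,T\rangle=\sum_{i,j}A_{ji}T_{ji}$ and $\|A\|_1=\sum_{i,j}|A_{ji}|$, and $\|A\|_0$ is the number of nonzero entries.

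## 2. Model

### 2.1 Base graphs, and their sensitivities

A *base graph* $G=(\mathcal V,\mathcal E)$ is a finite directed acyclic graph with $n$ inputs, which have no incoming edges, and $n$ outputs, which have no outgoing edges. All other vertices are *hidden*. The graph has *depth $L$* if its vertices form layers $0,\dots,L$, the first and last being the inputs and outputs, and all edges join consecutive layers.

Parallel edges are allowed. They can be removed by subdividing every edge, which doubles the size and depth and replaces $p$ by $p^2$.

We work with the mean weights $w=pW$. The weight of a path is the product of the $w_e$ along it. We define:

- $M(w)_{ji}$, the total weight of the paths from input $i$ to output $j$;
- the *forward vector* $a_v$, whose $i$th entry is the total weight of the paths from input $i$ to $v$;
- the *backward vector* $b_v$, whose $j$th entry is the total weight of the paths from $v$ to output $j$.

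We say that the network *computes* $M(w)$. We have $a_i=\mathbf e_i$ at inputs, $b_j=\mathbf e_j$ at outputs, and

$$
a_v=\sum_{e=(u,v)}w_ea_u\quad(v\text{ not an input}),\qquad
b_u=\sum_{e=(u,v)}w_eb_v\quad(u\text{ not an output}).\tag{1}
$$

The *sensitivity* of an edge $e=(u,v)$ is $\theta_e=|w_e|\,\|a_u\|\,\|b_v\|$. We set

$$
\theta(w)=\sum_{e\in\mathcal E}\theta_e,\qquad
\Theta(A)=\inf\{\theta(w):(G,w)\text{ computes }A\}.
$$

The quantities $\Theta_L(A)$ and $N_{\varepsilon,L}(A)$ are defined by allowing only graphs of depth $L$.

### 2.2 The risk function, and duplication

The next two lemmas, proved in Appendix A, relate the risk to the total sensitivity.

**Lemma 1.** *(a) Every network with at least one edge satisfies*

$$
\mathcal D(W)\ge\|A-M(w)\|_{\mathrm F}^2+\lambda\,\theta(w)^2/|\mathcal E|.
$$

*(b) The functions $\Theta$ and $\Theta_L$ are seminorms, with $\Theta\le\Theta_L\le L\|\cdot\|_1$ and $\Theta_1=\|\cdot\|_1$. In particular, they are continuous.*

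**Lemma 2.** *Let $(G,w)$ compute $A$, with $\|A\|_{\mathrm F}=1$, and let $\varepsilon,\tau\in(0,1)$. Replacing edges by parallel copies yields a network that computes $A$, has risk at most $\varepsilon$, and has at most*

$$
\frac{\lambda\,\theta(w)^2}{(1-\tau)\varepsilon}+|\mathcal E|\Bigl(2+\sqrt{\frac{R}{\tau\varepsilon}}\Bigr)
$$

*edges. Here $R\ge0$ is a polynomial in $w$ and $\lambda$ that depends only on $G$.*

## 3. The price of a layer, and its dependence on depth

Define $\mathcal P(A)=\Theta(A)^2/\|A\|_{\mathrm F}^2$ and $\mathcal P_L(A)=\Theta_L(A)^2/\|A\|_{\mathrm F}^2$.

**Proposition 3.** *As $\varepsilon\downarrow0$, we have $\varepsilon N_\varepsilon(A)\to\lambda\mathcal P(A)$ and $\varepsilon N_{\varepsilon,L}(A)\to\lambda\mathcal P_L(A)$.*

The proof is in Appendix A. In particular,

$$
\mathcal P_1(A)=\|A\|_1^2/\|A\|_{\mathrm F}^2
$$

is the price of duplication when the copies are allocated optimally.

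**Proposition 4.** *(a) Every layer satisfies $\mathcal P(A)\le\mathcal P_3(A)\le9\,\mathcal P(A)$.*

*(b) If $A$ has independent uniform $\pm1$ entries, then with probability at least $1-1/n$,*

$$
\mathcal P_2(A)\ge \frac{n^2}{192\ln(9n)}.
$$

The proof is in Appendix B. For (a), we place all edges of a deep network side by side in one middle layer. We feed them directly from the inputs, and connect them directly to the outputs. Correction edges then make the new dense connections have sensitivity zero, so that they need only $O(\varepsilon^{-1/2})$ copies.

## 4. Layers for which duplication is wasteful

The following bound requires no structure in $A$.

**Proposition 5.** *Every layer satisfies*

$$
\mathcal P(A)\le n\,(4\lceil\log_2n\rceil+5)^2.
$$

*Moreover, there are an absolute constant $C$ and a threshold $\varepsilon_0(n,p)>0$ with the following property. For all $A$ and all $\varepsilon\le\varepsilon_0(n,p)$, some network of depth three computes $A$, has risk at most $\varepsilon\|A\|_{\mathrm F}^2$, and has at most $C\lambda n\ln^2(2n)/\varepsilon$ edges.*

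Suppose next that inputs and outputs are indexed by a position in $[m]^\nu$ and a channel in $[\kappa]$, so that $n=\kappa m^\nu$. Let $\rho\in[m]$. Call $A$ *locally connected* if $A_{ji}=0$ whenever the positions of $i$ and $j$ differ by more than $\rho$ in some coordinate. Its receptive fields then have size at most $d=\kappa(2\rho+1)^\nu$. Convolutional layers are a special case.

**Corollary 6.** *There is a threshold $\varepsilon_1(d,p)>0$, independent of $n$, such that every locally connected layer satisfies*

$$
N_{\varepsilon,3}(A)\le 6^\nu C\lambda\,\frac{n\ln^2(2d)}{\varepsilon}\qquad\text{for }\varepsilon\le\varepsilon_1(d,p).
$$

Both statements are proved in Appendix C. The network has a vertex for every possible piece of a discretized Gaussian vector, and assembles these pieces along a binary tree. Each piece is shared by all vectors that contain it. Its backward vector is therefore a conditional expectation, which is small.

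## 5. Layers for which duplication is optimal

We use the following assumptions, with $d\ge2$, $c\ge1$ and $d^2\le S\le n$.

- **(T1)** Every row of $A$ has at most $d$ nonzero entries.
- **(T2)** Every $s\times s$ submatrix of $A$ with $s\le S$ has at most $cs$ nonzero entries.

A forest satisfies (T2) with $c=2$. Thus (T2) with bounded $c$ says that, up to scale $S$, the wiring is about as sparse as a tree. Neither assumption restricts the values of the weights.

**Proposition 7.** *Assume (T1)–(T2), and let*

$$
\Lambda=64c+\frac{20\sqrt{cd}}{\ln S}.
$$

*Then all weights on all base graphs with at most $N$ edges satisfy*

$$
\mathcal D(W)\ \ge\ \frac{\|A\|_1^2}{4\|A\|_0+\Lambda^2N/\lambda}.\tag{2}
$$

*Moreover, $\mathcal P_1(A)/\Lambda^2\le\mathcal P(A)\le\mathcal P_1(A)$.*

If $c$ is bounded and $d=O(\log^2S)$, then $\Lambda$ is bounded, and no rewiring improves on duplication by more than a constant. The next corollary, proved in Appendix F, shows that this range of $d$ cannot be enlarged.

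**Corollary 8.** *(a) Let $2\le d\le n^{1/5}$, and connect each output independently to a uniformly random set of $d$ inputs. With probability tending to one, every $A$ with entries $\pm1$ on this wiring and $0$ elsewhere satisfies*

$$
c_1\,n\min\{d,\ln^2n\}\le\mathcal P(A)\le c_2\,n\min\{d,\ln^2n\},
$$

*as well as*

$$
N_\varepsilon(A)\ge c_1\lambda\,\frac{n\min\{d,\ln^2n\}}{\varepsilon}\qquad\text{for all }\varepsilon\le\tfrac18 .
$$

*Here $c_1,c_2>0$ are absolute constants.*

*(b) For fixed $\nu$ and all sufficiently large $d$, some locally connected layer has price $\Omega(n\log^2d)$.*

### 5.1 Discussion

By Proposition 5 and Corollary 8, a randomly wired layer with $\log^2n$ connections per output is already as expensive as any dense layer, up to a constant. A convolutional layer with as many connections has price $O(n(\log\log n)^2)$.

Some assumption like (T2) is necessary. Suppose that a wiring has $m$ edges within an $s\times s$ block. Giving these edges weight one and all others weight zero yields $\mathcal P_1=m$, while $\mathcal P=O(s\log^2(2s))$ by Proposition 5. Duplication can thus be optimal for all weights only if $m=O(s\log^2(2s))$ for every block.

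Inequality (2) holds at every iterate of every training algorithm. At stationary points of $\mathcal D$ it also bounds the error of the deterministic network $M(w)$ used for prediction. Indeed, stationarity under a common rescaling of the edges into the outputs gives $\langle A,M(w)\rangle=\mathbb E\|M(F\odot W)\|_{\mathrm F}^2$. Hence $\mathcal D(W)=\langle A,A-M(w)\rangle$, and

$$
\|A-M(w)\|_{\mathrm F}\ge\mathcal D(W)/\|A\|_{\mathrm F}.
$$

Finally, (2) holds for *Dropout* of the hidden vertices in graphs of any depth $L\ge2$, with $\lambda$ replaced by $\min\{\lambda/2,\lambda^2\}$. See the end of Appendix A.

### 5.2 Sketch of the proof

Call a matrix $T$ a *certificate with defect $\delta$* if there are maps $P,Q:\mathbb R^n\to\mathbb R^n$, not necessarily linear, such that for all $i,j,a,b$,

$$
P(\mathbf e_i)=0,\qquad Q(\mathbf e_j)=T^{\mathrm T}\mathbf e_j,\qquad
|\langle a,Q(b)\rangle-\langle P(a),b\rangle|\le\delta\|a\|\|b\|.\tag{3}
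$$

Certificates give lower bounds, and up to a constant they give all lower bounds. The following is proved in Appendix D.

**Lemma 9.** *(a) If $T$ is a certificate with defect $\delta$, then every network satisfies $\langle M(w),T\rangle\le2\delta\,\theta(w)$.*

*(b) Every layer $A$ has a certificate $T$ with defect $3$ and $\langle A,T\rangle=\Theta_3(A)$.*

The main step, carried out in Appendix E, is to turn the sign pattern of $A$ into a certificate.

**Lemma 10.** *Under (T1)–(T2), there are numbers $t_j\in[\frac12,1]$ such that $T_{ji}=t_j\operatorname{sign}(A_{ji})$ is a certificate with defect $\Lambda/4$.*

By (T2), the sign matrix maps a vector with $s$ coordinates of similar size to a vector with fewer than $s$ much larger coordinates. We let $P$ keep these exceptional coordinates, and let $Q$ discard them for the transposed matrix. This gives (3) whenever $a$ has at most $S$ nonzero entries. A cutoff that varies slowly over $\ln S$ scales then extends (3) to all $a$, at a cost of order $\sqrt{cd}/\ln S$.

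## 6. Conclusion

We have shown that the number of edges needed to withstand Dropconnect depends on the geometry of a layer as well as on its density. At high accuracy, locally connected layers cost exponentially less in $d$ than duplication suggests, and depth three suffices to achieve this. Locally tree-like layers admit no such saving until their degree exceeds $\log^2n$.

We have not shown that training finds the networks of Proposition 5. It also remains open whether their exponential overhead can be avoided, and whether the necessary density condition in Section 5.1 is sufficient.

## References

- N. Ailon (2014a). An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. arXiv:1403.1307.
- N. Ailon (2014b). Tighter Fourier transform complexity tradeoffs. arXiv:1404.1741.
- P. Baldi and P. Sadowski (2013). Understanding dropout. *NeurIPS*.
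- M. Bożejko and G. Fendler (1991). Herz–Schur multipliers and uniformly bounded representations of discrete groups. *Arch. Math.* 57.
- J. Cavazza, P. Morerio, B. Haeffele, C. Lane, V. Murino and R. Vidal (2018). Dropout as a low-rank regularizer for matrix factorization. *AISTATS*.
- F. Devlin and J. Sanders (2025). Dropout neural network training viewed from a percolation perspective. arXiv:2512.13853.
- G. Hinton, N. Srivastava, A. Krizhevsky, I. Sutskever and R. Salakhutdinov (2012). Improving neural networks by preventing co-adaptation of feature detectors. arXiv:1207.0580.
- N. Kalton and N. Peck (1979). Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255.
- O. Manita, M. Peletier, J. Portegies, J. Sanders and A. Senen-Cerda (2022). Universal approximation in dropout neural networks. *JMLR* 23.
- P. Mianjy and R. Arora (2019). On dropout and nuclear norm regularization. arXiv:1905.11887.
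- J. von Neumann (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*.
- N. Pierce and M. Giles (2000). Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review* 42.
- A. Senen-Cerda and J. Sanders (2020). Almost sure convergence of dropout algorithms for neural networks. arXiv:2002.02247.
- L. Wan, M. Zeiler, S. Zhang, Y. LeCun and R. Fergus (2013). Regularization of neural networks using DropConnect. *ICML*.
- Y. Yang, P. Grover and S. Kar (2015). Computing linear transformations with unreliable components. arXiv:1506.07234.
- J.-H. Yao (2026). Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

# Appendix

## A. Path expansion – Proofs of Lemmas 1–2 and Proposition 3

Let $\xi_e=F_e/p$. These variables are independent, with mean $1$ and variance $\lambda$, and $F\odot W=\xi\odot w$. For $J\subseteq\mathcal E$, define $M_J$ like $M(w)$, but using only paths that contain all edges of $J$. A path uses each edge at most once, so

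$$
M(\xi\odot w)=\sum_{J\subseteq\mathcal E}M_J\prod_{e\in J}(\xi_e-1).
$$

The products are orthogonal, and $\mathbb E[XX^{\mathrm T}]=I$. Therefore

$$
\mathcal D(W)=\|A-M(w)\|_{\mathrm F}^2+\sum_{J\ne\emptyset}\lambda^{|J|}\|M_J\|_{\mathrm F}^2.\tag{4}
$$

For $e=(u,v)$ we have $M_{\{e\}}=w_eb_va_u^{\mathrm T}$, whose Frobenius norm is $\theta_e$.

*Proof of Lemma 1.* For (a), keep the terms with $|J|=1$ in (4), and use $\sum_e\theta_e^2\ge\theta(w)^2/|\mathcal E|$.

For (b), gluing two networks along their inputs and outputs adds the computed matrices and changes no $\theta_e$. Multiplying all edges into the outputs by $t$ multiplies $M(w)$ by $t$ and each $\theta_e$ by $|t|$. One separate path of length $L$ for each entry gives $\Theta_L(A)\le L\|A\|_1$. At depth one we have $\theta_e=|w_e|$, so equality holds. ∎

*Proof of Lemma 2.* Put $R=\sum_{|J|\ge2}\lambda^{|J|}\|M_J\|_{\mathrm F}^2$ and $m=1+\lfloor\sqrt{R/(\tau\varepsilon)}\rfloor$. Replace $e$ by

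$$
m_e=m+\Bigl\lceil\frac{\lambda\,\theta_e\,\theta(w)}{(1-\tau)\varepsilon}\Bigr\rceil
$$

copies of mean weight $w_e/m_e$. This replaces $\xi_e$ by an average with mean $1$ and variance $\lambda/m_e$. As in (4), the risk is at most

$$
\lambda\sum_e\frac{\theta_e^2}{m_e}+\frac R{m^2}\le(1-\tau)\varepsilon+\tau\varepsilon .
$$

Summing the $m_e$ gives the stated size. ∎

*Proof of Proposition 3.* By scaling, assume that $\|A\|_{\mathrm F}=1$. Lemma 2 gives

$$
\limsup_{\varepsilon\downarrow0}\varepsilon N_\varepsilon(A)\le\lambda\theta(w)^2/(1-\tau)
$$

for every network that computes $A$. Let $\tau\downarrow0$ and take the infimum over networks.

Conversely, if $\mathcal D(W)\le\varepsilon<1$, then Lemma 1(a) gives $\|A-M(w)\|_{\mathrm F}\le\sqrt\varepsilon$ and $\varepsilon|\mathcal E|\ge\lambda\Theta(M(w))^2$. Continuity of $\Theta$ yields the matching lower limit. Both arguments preserve depth. ∎

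*The case of Dropout.* Let $G$ have depth $L\ge2$, and filter its hidden vertices. Take $w_e=\mathbb E[F_e]W_e$, and merge parallel edges, which now share a filter. Expansion (4) holds with $J$ ranging over sets of hidden vertices.

An edge $e=(u,v)$ between hidden vertices contributes $\lambda^2\theta_e^2$ through $J=\{u,v\}$. The set $J=\{v\}$ contributes $\lambda\|a_v\|^2\|b_v\|^2$. This equals $\lambda\sum\theta_e^2$ over the edges into $v$ if $v$ is in layer $1$, and over the edges out of $v$ if $v$ is in layer $L-1$. No term is used more than twice, so Lemma 1(a) holds with $\min\{\lambda/2,\lambda^2\}$ in place of $\lambda$. The proof of (2) uses no other property of the filters.

## B. Depths two and three – Proof of Proposition 4

*Proof of (a).* Given $(G,w)$, build a network of depth three. Its first hidden layer has a vertex $u'$ for every vertex $u$ of $G$ that is not an output. Its second has a vertex $v''$ for every $v$ that is not an input. The edges are:

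- $i\to u'$ with weight $(a_u)_i$, for every input $i$;
- $u'\to v''$ with weight $w_e$, for every $e=(u,v)\in\mathcal E$;
- $v'\to v''$ with weight $-1$, for every hidden $v$;
- $v''\to j$ with weight $(b_v)_j$, for every output $j$.

The forward vector at $u'$ is $a_u$. By (1), the forward vector at $v''$ is $0$ if $v$ is hidden, and $a_v$ if $v$ is an output. Since $b_j=\mathbf e_j$ at outputs, the new network computes $M(w)$.

Likewise, the backward vector at $v''$ is $b_v$. At $u'$ it is $0$ if $u$ is hidden, and $b_u$ if $u$ is an input. The new total sensitivity is therefore

$$
\theta(w)+\sum_{u\text{ not an output}}\|a_u\|\|b_u\|+\sum_{j\text{ output}}\|a_j\|.
$$

By (1) and the triangle inequality,

$$
\sum_{u\text{ not an output}}\|a_u\|\|b_u\|\le\theta(w),\qquad\sum_{j\text{ output}}\|a_j\|\le\theta(w).\tag{5}
$$

Hence $\Theta_3\le3\Theta$. ∎

*Sorted blocks.* The following notation is used here and in Appendix E. Order the coordinates of $x\in\mathbb R^n$ by decreasing modulus, breaking ties by index. For $k\ge0$, let $x^k$ keep the coordinates of ranks $2^k,\dots,2^{k+1}-1$ and set the others to zero. Write $x^{\le k}=\sum_{l\le k}x^l$, and similarly for $<$, $>$ and $\ge$.

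For $k\ge1$, the $2^{k-1}$ coordinates with ranks in $(2^{k-1},2^k]$ have modulus at least $\|x^k\|_\infty$. Consequently,

$$
\sum_k2^k\|x^k\|_\infty\le2\|x\|_1,\qquad\sum_k2^k\|x^k\|_\infty^2\le2\|x\|^2.\tag{6}
$$

*Proof of (b).* The unit sphere of $\mathbb R^s$ has a $\frac14$-net with at most $9^s$ points. The operator norm of an $s\times s$ matrix is at most twice the maximum of its bilinear form on this net. By Hoeffding's inequality and a union bound, every $s\times s$ submatrix of $A$, for every $s$, has operator norm at most $2\sqrt{6s\ln(9n)}$, except with probability

$$
\sum_{s\ge1}(9n)^{2s}\mathrm e^{-3s\ln(9n)}\le1/n.
$$

On this event, write

$$
\langle Aa,b\rangle=\sum_k\langle Aa^k,b^{\le k}\rangle+\sum_l\langle Aa^{<l},b^l\rangle .
$$

The term with index $k$ involves a square submatrix of side at most $2^{k+1}$, and $\|a^k\|\le2^{k/2}\|a^k\|_\infty$. The second sum is symmetric. So (6) gives

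$$
\langle Aa,b\rangle\le4\sqrt{12\ln(9n)}\,\bigl(\|a\|_1\|b\|+\|a\|\|b\|_1\bigr).
$$

A network of depth two that computes $A$ satisfies $A=\sum_vb_va_v^{\mathrm T}$ and

$$
\theta(w)\ge\sum_v\bigl(\|a_v\|_1\|b_v\|+\|a_v\|\|b_v\|_1\bigr),
$$

with both sums over the hidden vertices. Hence $n^2=\langle A,A\rangle\le4\sqrt{12\ln(9n)}\,\theta(w)$, which is the claim. ∎

## C. The Gaussian network – Proofs of Proposition 5 and Corollary 6

*Step 1: a Gaussian pair.* Scale $A$ so that $\|A\|_{\mathrm F}^2=n$. Let $g,h$ be independent standard Gaussian vectors in $\mathbb R^n$, and set

$$
x=g+A^{\mathrm T}h,\qquad y=h+Ag.
$$

Then $\mathbb E[yx^{\mathrm T}]=2A$ and $\mathbb E\|x\|^2=\mathbb E\|y\|^2=2n$.

For $B\subseteq[n]$, let $x_B$ be the restriction of $x$ to $B$, and let $A_B$ consist of the corresponding columns of $A$. The covariance $\Sigma_B$ of $x_B$ satisfies $\Sigma_B\succeq I$, and $\mathbb E[y\mid x_B]=2A_B\Sigma_B^{-1}x_B$. Thus

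$$
\mathbb E\bigl\|\mathbb E[y\mid x_B]\bigr\|^2=4\operatorname{tr}(A_B\Sigma_B^{-1}A_B^{\mathrm T})\le4\|A_B\|_{\mathrm F}^2.
$$

Fix $\eta>0$. Round each coordinate towards zero onto a finite grid, chosen so that the resulting vectors $\hat x,\hat y$ are within $\eta$ of $x,y$ in $L^2$. Since $\hat x_B$ is a function of $x_B$, the $L^2$ norm of $\mathbb E[\hat y\mid\hat x_B]$ is at most $2\|A_B\|_{\mathrm F}+\eta$. Every partition $\Pi$ of $[n]$ therefore satisfies

$$
\Bigl(\sum_{B\in\Pi}\mathbb E\bigl\|\mathbb E[\hat y\mid\hat x_B]\bigr\|^2\Bigr)^{1/2}\le(2+\eta)\sqrt n.\tag{7}
$$

The same holds with $\hat x$ and $\hat y$ exchanged.

*Step 2: the network.* Let $k=\lceil\log_2n\rceil$. For $0\le l\le k$, let $\Pi_l$ partition $[n]$ into consecutive intervals of length $2^l$, the last possibly shorter.

The left half of the network has a vertex $(l,B,z)$ for each $B\in\Pi_l$ and each possible value $z$ of $\hat x_B$. Join input $i$ to $(0,\{i\},z)$ with weight $z$. For $l\ge1$, join $(l-1,B',z_{B'})$ to $(l,B,z)$ with weight $1$, for each of the at most two $B'\in\Pi_{l-1}$ contained in $B$. The forward vector at $(l,B,z)$ is then $z$, padded with zeros.

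The right half is built from $\hat y$ in the same way, with outputs in place of inputs and all edges reversed. The backward vector at its vertex $(l,B,z)$ is thus $z$.

Finally, join each left vertex $(k,[n],z)$ to each right vertex $(k,[n],z')$ with weight $\mathbb P[\hat x=z,\hat y=z']$. The network computes $\mathbb E[\hat y\hat x^{\mathrm T}]$.

*Step 3: its sensitivity.* In the left half, there is exactly one path from $(l,B,z)$ to $(k,[n],\tilde z)$ if $\tilde z_B=z$, and none otherwise. The backward vector at $(l,B,z)$ is therefore $\mathbb E[\hat y\,\mathbf 1\{\hat x_B=z\}]$.

The edges entering level $l$ consequently have total sensitivity at most

$$
\sqrt2\sum_{B\in\Pi_l}\mathbb E\Bigl[\|\hat x_B\|\,\bigl\|\mathbb E[\hat y\mid\hat x_B]\bigr\|\Bigr]
\le\sqrt2\,\sqrt{2n}\,(2+\eta)\sqrt n=(4+2\eta)n,
$$

by Cauchy–Schwarz and (7). The right half is symmetric, and the middle edges contribute $\mathbb E[\|\hat x\|\|\hat y\|]\le2n$.

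Letting $\eta\downarrow0$ and using continuity of $\Theta$, we obtain $\Theta(2A)\le(8k+10)n$. Hence $\mathcal P(A)\le n(4k+5)^2$.

*Step 4: uniformity in $A$.* Now normalize $\|A\|_{\mathrm F}=1$. For each $A_0$ on this sphere, Proposition 4(a) provides a network of depth three that computes $A_0$ with total sensitivity at most $3(4k+5)\sqrt n+1$. If $\|A-A_0\|_1<1$, add a separate path with weights $1,1,(A-A_0)_{ji}$ for each entry. The result computes $A$, and its total sensitivity is larger by at most $3$.

Finitely many such neighborhoods cover the sphere. The quantities $|\mathcal E|$ and $R$ in Lemma 2 are therefore bounded in terms of $n$ and $p$. Apply that lemma with $\tau=\frac12$. Its second term is $O(\varepsilon^{-1/2})$ uniformly in $A$, and is thus at most $\lambda/\varepsilon$ for $\varepsilon\le\varepsilon_0(n,p)$. ∎

*Proof of Corollary 6.* Cut $[m]^\nu$ into $\lceil m/\rho\rceil^\nu$ boxes of side at most $\rho$, along multiples of $\rho$. Each box carries at most $s=\kappa\rho^\nu\le d$ indices. The nonzero entries of $A$ lie in at most $3^\nu\lceil m/\rho\rceil^\nu\le6^\nu n/s$ disjoint blocks, one for each ordered pair of equal or neighboring boxes.

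Pad each nonzero block with zeros to size $s\times s$, apply Proposition 5, and delete the padding inputs and outputs. Glue the resulting networks along their inputs and outputs. Their errors are independent and centered, so their risks add up to at most $\varepsilon\|A\|_{\mathrm F}^2$. Take $\varepsilon_1(d,p)=\min_{s\le d}\varepsilon_0(s,p)$. ∎

## D. Certificates – Proof of Lemma 9

*Proof of (a).* Write $\Delta(a,b)=\langle a,Q(b)\rangle-\langle P(a),b\rangle$. Then

$$
\begin{aligned}
\sum_{e=(u,v)}w_e\Delta(a_u,b_v)
&\overset{\text{(i)}}=\sum_{v\text{ not an input}}\langle a_v,Q(b_v)\rangle-\sum_{u\text{ not an output}}\langle P(a_u),b_u\rangle\\
&\overset{\text{(ii)}}=\langle M(w),T\rangle+\sum_{v\text{ hidden}}\Delta(a_v,b_v).
\end{aligned}
$$

Here (i) is (1). Step (ii) uses the values of $P$ and $Q$ at basis vectors, and the fact that the forward vector at output $j$ is row $j$ of $M(w)$.

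By (3), the left side has modulus at most $\delta\theta(w)$. By (3) and (5), so does the last sum. ∎

*Proof of (b).* By the Hahn–Banach theorem, there is a matrix $T$ with $\langle A,T\rangle=\Theta_3(A)$ and $\langle A',T\rangle\le\Theta_3(A')$ for all $A'$.

Let $V$ be the space of finitely supported functions $\omega:\mathbb R^n\times\mathbb R^n\to\mathbb R$, with the seminorm $|\omega|=\sum|\omega(a,b)|\,\|a\|\|b\|$. Let $\partial\omega$ be the family of vectors

$$
\sum_b\omega(a,b)\,b\quad(a\text{ not a basis vector}),\qquad\sum_a\omega(a,b)\,a\quad(b\text{ not a basis vector}).
$$

Each $\omega$ defines a network of depth three. The first hidden layer has a vertex with incoming weights $a$ for each $a$ that occurs. The second has a vertex with outgoing weights $b$ for each $b$ that occurs. The middle weights are $\omega(a,b)$.

This network computes $\sum\omega(a,b)\,ba^{\mathrm T}$. If $\partial\omega=0$, then the only outer edges with nonzero sensitivity belong to basis vectors, so the total sensitivity is at most $3|\omega|$. Hence the functional $f(\omega)=\sum\omega(a,b)\langle Ta,b\rangle$ satisfies $|f(\omega)|\le3|\omega|$ on $\ker\partial$.

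Extend $f$ from $\ker\partial$ to a functional $f'$ on $V$ with the same bound. Since $f-f'$ vanishes on $\ker\partial$, it is a linear function of $\partial\omega$. Evaluating at the indicator of $(a,b)$ gives

$$
\langle Ta,b\rangle-f'(\mathbf 1_{(a,b)})=\langle P(a),b\rangle+\langle a,Q'(b)\rangle
$$

for maps $P,Q'$ that vanish at the basis vectors. Now $P$ and $Q(b)=T^{\mathrm T}b-Q'(b)$ satisfy (3) with $\delta=3$. ∎

## E. A certificate for tree-like layers – Proofs of Lemma 10 and Proposition 7

Let $H_{ji}=\operatorname{sign}(A_{ji})$ and $r=\lfloor\log_2S\rfloor$. For $a,b\in\mathbb R^n$, use the sorted blocks of Appendix B and set

$$
\alpha_k=2^{k/2}\|a^k\|_\infty,\qquad\beta_l=2^{l/2}\|b^l\|_\infty .
$$

Then $\|a^k\|_1\le2^{k/2}\alpha_k$ and $\|b^l\|_1\le2^{l/2}\beta_l$. By (6), $\|\alpha\|\le\sqrt2\|a\|$ and $\|\beta\|\le\sqrt2\|b\|$. We will also use that the symmetric matrix $(2^{-|k-l|/2})_{k,l}$ has row sums below $6$, and hence operator norm at most $6$.

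*Step 1: splitting off the large coordinates.* For $0\le k\le r$, write

$$
Ha^k=y_k^++y_k^-,\qquad H^{\mathrm T}b^k=z_k^++z_k^-,
$$

where the $+$ part keeps the $2^k-1$ coordinates of largest modulus and the $-$ part keeps the rest.

The vector $a^k$ has at most $2^k\le S$ nonzero entries. By (T2), the $2^k$ largest moduli in $Ha^k$ sum to at most $c\,2^k\|a^k\|_\infty$. The smallest of these moduli is $\|y_k^-\|_\infty$. The same reasoning applies to $H^{\mathrm T}b^k$, so

$$
\begin{aligned}
\|y_k^+\|_1&\le c\,2^{k/2}\alpha_k,&\qquad\|y_k^-\|_\infty&\le c\,2^{-k/2}\alpha_k,\\
\|z_l^+\|_1&\le c\,2^{l/2}\beta_l,&\qquad\|z_l^-\|_\infty&\le c\,2^{-l/2}\beta_l.
\end{aligned}\tag{8}
$$

Define

$$
P_0(a)=\sum_{k\le r}y_k^+,\qquad Q_0(b)=\sum_{l\le r}z_l^- .
$$

The $+$ parts vanish for $k=0$. Hence $P_0(\mathbf e_i)=0$ and $Q_0(\mathbf e_j)=H^{\mathrm T}\mathbf e_j$.

By (T1), $\|z_l^-\|_1\le d\,2^{l/2}\beta_l$. In $\langle z_l^-,z_m^-\rangle$, use this $\ell_1$ bound for the smaller index and the $\ell_\infty$ bound of (8) for the larger. This yields

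$$
\|Q_0(b)\|^2\le cd\sum_{l,m}2^{-|l-m|/2}\beta_l\beta_m\le12\,cd\,\|b\|^2.\tag{9}
$$

*Step 2: sparse vectors.* Suppose that $a$ has at most $S$ nonzero entries, and let $b$ be arbitrary. Then $a^k=0$ for $k>r$, so

$$
\sum_{k\le r}\langle Ha^k,b^{\le k}\rangle=\sum_{l\le r}\langle a^{\ge l},H^{\mathrm T}b^l\rangle .
$$

Subtracting and adding this common value gives

$$
\langle P_0(a),b\rangle-\langle a,Q_0(b)\rangle
=\sum_{k\le r}\Bigl(\langle y_k^+,b^{>k}\rangle-\langle y_k^-,b^{\le k}\rangle\Bigr)
+\sum_{l\le r}\Bigl(\langle a^{\ge l},z_l^+\rangle-\langle a^{<l},z_l^-\rangle\Bigr).
$$

Because the blocks are sorted, $\|b^{>k}\|_\infty\le2^{-k/2}\beta_k$ and $\|a^{\ge l}\|_\infty\le2^{-l/2}\alpha_l$. By (8), the four kinds of terms satisfy

$$
\begin{aligned}
|\langle y_k^+,b^{>k}\rangle|&\le c\,\alpha_k\beta_k,&\qquad
|\langle y_k^-,b^{\le k}\rangle|&\le c\sum_{l\le k}2^{-(k-l)/2}\alpha_k\beta_l,\\
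|\langle a^{\ge l},z_l^+\rangle|&\le c\,\alpha_l\beta_l,&\qquad
|\langle a^{<l},z_l^-\rangle|&\le c\sum_{k<l}2^{-(l-k)/2}\alpha_k\beta_l.
\end{aligned}
$$

Summing, we obtain

$$
|\langle P_0(a),b\rangle-\langle a,Q_0(b)\rangle|\le(2+6)\,c\,\|\alpha\|\|\beta\|\le16c\,\|a\|\|b\|.\tag{10}
$$

*Step 3: a slow cutoff.* Let $\chi(t)=\max\{0,1+\ln t/\ln S\}$ for $t\in(0,1]$, and $\chi(0)=0$. Define $K(0)=0$ and

$$
K(x)_i=x_i\,\chi\bigl(x_i^2/\|x\|^2\bigr).
$$

Then $\|K(x)\|\le\|x\|$ and $K(\mathbf e_i)=\mathbf e_i$. Only coordinates with $x_i^2>\|x\|^2/S$ survive, so $K(x)$ has fewer than $S$ nonzero entries.

From $\sqrt2|u|\le1+u^2/2\le\cosh u$ we get $2st\,|\ln(s/t)|\le(s^2+t^2)/\sqrt2$ for $s,t>0$. For unit vectors $x,z$, it follows that

$$
|\langle K(x),z\rangle-\langle x,K(z)\rangle|\le\frac1{\ln S}\sum_{i:\,x_iz_i\ne0}2|x_iz_i|\,\Bigl|\ln\frac{|x_i|}{|z_i|}\Bigr|\le\frac{\sqrt2}{\ln S}.
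$$

By homogeneity, for all $x,z$,

$$
|\langle K(x),z\rangle-\langle x,K(z)\rangle|\le\frac{\sqrt2}{\ln S}\,\|x\|\|z\|.\tag{11}
$$

*Step 4: the certificate.* Set $P=P_0\circ K$ and $Q=K\circ Q_0$. Apply (10) to the pair $(K(a),b)$, and (11) to the pair $(a,Q_0(b))$. Together with (9), this gives

$$
|\langle P(a),b\rangle-\langle a,Q(b)\rangle|\le\Bigl(16c+\frac{\sqrt{24cd}}{\ln S}\Bigr)\|a\|\|b\|\le\frac\Lambda4\,\|a\|\|b\|
$$

for all $a,b$. Also $P(\mathbf e_i)=0$.

If row $j$ has $d_j\ge1$ nonzero entries, then $Q(\mathbf e_j)=t_jH^{\mathrm T}\mathbf e_j$ with $t_j=\chi(1/d_j)$. This number lies in $[\frac12,1]$, because $d_j^2\le S$. For a zero row, take $t_j=1$. This proves Lemma 10. ∎

*Proof of Proposition 7.* The certificate of Lemma 10 satisfies $\langle A,T\rangle\ge\|A\|_1/2$ and $\|T\|_{\mathrm F}^2\le\|A\|_0$. By Lemma 9(a), every network satisfies

$$
\|A\|_1\le2\langle A-M(w),T\rangle+2\langle M(w),T\rangle
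\le2\|A\|_0^{1/2}\,\|A-M(w)\|_{\mathrm F}+\Lambda\,\theta(w).
$$

Cauchy–Schwarz and Lemma 1(a) bound the square of the right side by $(4\|A\|_0+\Lambda^2N/\lambda)\,\mathcal D(W)$. This proves (2).

Taking $M(w)=A$ instead gives $\Theta(A)\ge\|A\|_1/\Lambda$. The upper bound $\Theta(A)\le\|A\|_1$ is Lemma 1(b). ∎

## F. Random wiring – Proof of Corollary 8

*Proof of (a).* Any $t$ prescribed edges are all present with probability at most $(d/n)^t$. The probability that (T2) fails with $c=4$ and $S=\sqrt n$ is therefore at most

$$
\sum_{s\le\sqrt n}\binom ns^2\binom{s^2}{4s}\Bigl(\frac dn\Bigr)^{4s}
\le\sum_{s\le\sqrt n}\Bigl(\frac{\mathrm e^6s^2d^4}{256\,n^2}\Bigr)^s
\le\sum_{s\ge1}\bigl(2n^{-1/5}\bigr)^s\longrightarrow0 .
$$

Suppose that (T2) holds. Since $d^2\le S$, Proposition 7 applies with $\Lambda^2=O(1+d/\ln^2n)$. Here $\|A\|_0=\|A\|_1=\|A\|_{\mathrm F}^2=nd$. We obtain $\mathcal P(A)\ge nd/\Lambda^2$ and, for $\varepsilon\le\frac18$,

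$$
N_\varepsilon(A)\ge\frac{\lambda nd}{\Lambda^2}\Bigl(\frac1\varepsilon-4\Bigr)\ge\frac{\lambda nd}{2\Lambda^2\varepsilon}.
$$

These are the claimed lower bounds. The upper bound follows from $\mathcal P(A)\le\mathcal P_1(A)=nd$ and Proposition 5. ∎

*Proof of (b).* Use the boxes from the proof of Corollary 6. The full boxes each carry $s=\kappa\rho^\nu\ge d/3^\nu$ indices, and together they carry at least $n/2^\nu$ indices.

For large $s$, the proof of (a) provides an $s\times s$ zero-one matrix with $d'=\lceil\ln^2s\rceil$ ones per row that satisfies (T2) with $c=4$ and $S=\sqrt s$. Let $A$ be block diagonal, with one copy of this matrix on each full box and zeros elsewhere. Then $A$ is locally connected.

Consider a $t\times t$ submatrix of $A$ with $t\le\sqrt s$. If it meets a block in $t_1$ rows and $t_2$ columns, then it contains at most $4\max\{t_1,t_2\}\le4(t_1+t_2)$ ones from that block. Summing over the blocks shows that $A$ satisfies (T2) with $c=8$.

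Proposition 7, applied with $d'$ in place of $d$, now has $\Lambda=O(1)$. It yields

$$
\mathcal P(A)\ge\frac{nd'}{2^\nu\Lambda^2}=\Omega(n\log^2d).\qquad∎
$$
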